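# Berry–Esseen Bounds and Optimal One-Sided Coverage Errors for Subcanonical Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** When a simulation is stopped at a fixed budget $c$, the number of completed runs is correlated with the outputs. Zheng, Blanchet and Glynn derived central limit theorems (CLTs) and confidence intervals for the case in which the run time has infinite mean and a regularly varying tail. This paper determines how accurate such approximations can be made. We prove a Berry–Esseen bound for Student's statistic that requires no assumption on the run time or on its dependence with the output. If the output has $p>2$ moments and $n$ runs are started on average, the error is $O(n^{1/p-1/2})$. For finite $p$ and regularly varying run times with tail index $\alpha\le1$, we find the exact minimax order of the one-sided coverage error, among all confidence bounds that typically lie within $O(n^{-1/2})$ of the target. With three moments and $\alpha<1$ it is $n^{-1/6}$, rather than the classical $n^{-1/2}$. For multi-level Monte Carlo (MLMC) with approximations known only to have strong order $1/2$ in $L^3$, we give a lower bound on the trade-off between the standard error and the accuracy of the CLT. The finite variance debiased estimators of Zheng, Blanchet and Glynn with $1/2<\alpha\le1$ attain it once they are Studentized.

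**Keywords** Berry–Esseen bounds · Coverage error · Minimax lower bounds · Infinite mean generation time · Stein's method

## 1 Introduction

A confidence interval for simulation output is only as good as the limit theorem behind it. Suppose that we compute $z=E(X)$ from runs in which run $i$ returns $X_i$ after $\tau_i\in(0,\infty)$ units of computer time. The pairs $(X_i,\tau_i)$ are independent copies of $(X,\tau)$. Let $N(c)$ be the number of runs completed within a budget $c$, and let $\bar X_{N(c)}$ and $\hat\sigma(c)$ be their sample mean and sample standard deviation. If $\sigma^2=\mathrm{Var}(X)$ and $E(\tau)$ are finite, a CLT holds at rate $c^{-1/2}$; see [8]. Debiased MLMC [14] can lead to $E(\tau)=\infty$. Zheng, Blanchet and Glynn [16] treat this case under the following condition.

**A1.** $P(\tau>x)=x^{-\alpha}L(x)$, where $\alpha\in(0,1]$ and $L$ is slowly varying.

Put $r(c)=E(\tau\wedge c)$. For $\alpha=1$ and $L(x)=a(\log x)^\gamma(\log\log x)^\delta$, they show that
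$$\sqrt{c/r(c)}\,\big(\bar X_{N(c)}-z\big)\Rightarrow\sigma N(0,1). \tag{1}$$
For $\alpha<1$ and eventually constant $L$, their limit is a mixture of normals. They do not estimate the error in these approximations. We will see that the error in (1) can decay as slowly as $1/\log c$, even for normal outputs.

In this paper, we ask how small the error can be made by any method. The benchmark is Student's statistic and its distance from normality,
$$\mathcal T(c)=\frac{\sqrt{N(c)}\,(\bar X_{N(c)}-z)}{\hat\sigma(c)},\qquad d(c)=\sup_x|P(\mathcal T(c)\le x)-\Phi(x)|, \tag{2}$$
where $\mathcal T(c)=0$ if $N(c)\le1$ or $\hat\sigma(c)=0$. Throughout,
$$n=E(N(c))+1,\qquad q=P(\tau>c).$$
Under A1 and with $p\in(2,\infty)$ moments, we show that $d(c)=O(\sqrt n\,q^{1-1/p})$. No confidence bound of comparable width has a worst-case one-sided coverage error of smaller order. In particular, the bootstrap and Edgeworth corrections that help at a fixed sample size [10] cannot improve this order.

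For a fixed sample size, the Berry–Esseen bound for Student's statistic is due to Bentkus and Götze [2]. Random sums whose index is independent of the summands are treated in [5]. Rates for cumulative and regenerative processes appear in [9, 15]. These concern cycles of finite mean, and the rates in [9] require more than two moments of the cycle length. Normalizing by the number of cycles is known to give a normal limit for null recurrent chains with regularly varying return times [12], and further CLTs for MLMC are given in [11]. We know of no earlier Berry–Esseen bound that allows arbitrary run times dependent on the outputs.

Our upper bounds apply to one-sided and two-sided intervals. Our lower bounds concern distribution functions and one-sided coverage, and hence each tail of a two-sided interval. The two tail errors of a symmetric interval may partly cancel, and we do not determine the order of their sum.

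Section 2 proves the upper bounds (Theorems 1 and 2), and Sect. 3 proves the matching lower bound (Theorem 3). Section 4 establishes the optimal trade-off for debiased MLMC (Theorems 4 and 5). Section 5 gives two examples.

## 2 The Key Berry–Esseen Bound

Let $T_m=\tau_1+\dots+\tau_m$, $\nu(t)=N(t)+1$, and $U(t)=E(\nu(t))=\sum_{m\ge0}P(T_m\le t)$, so that $n=U(c)$. We also write $U$ for the renewal measure, and $E(\,\cdot\,;B)$ for expectation over an event $B$. We use three standard facts (see [6] for the last):
$$U([a,a+t])\le U(t),\qquad \int_{[0,t]}P(\tau>t-a)\,U(da)=1,\qquad \frac t{r(t)}\le U(t)\le\frac{2t}{r(t)}. \tag{3}$$
The first gives $U(t)\le2U(t/2)$. Since $P(T_{jm}\le t)\le P(T_m\le t)^j$, we also have $U(t)P(T_m>t)\le m$. Hence
$$P(\nu(t)\le u)\le u/U(t),\qquad u\ge0. \tag{4}$$
In particular, $q\le1/n$ and $E(\nu(t)^{-1/2})\le2U(t)^{-1/2}$.

**Theorem 1** *Let $(X,\tau)$ have any joint distribution with $E|X|<\infty$, and fix $c>0$. Let $Y$ be a positive multiple of $X-z$, and let $b>0$ be such that*
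$$E(Y^2;Y^2\le n)\ge\tfrac12,\qquad E\big(|Y|(Y^2\wedge n)\big)\le b,\qquad E\big(|Y|\,U(\tau\wedge c);|Y|>b\big)\le b. \tag{5}$$
*Then $d(c)\le Cb/\sqrt n$, where $C$ is an absolute constant.*

**Remark 1** The second condition in (5) bounds a truncated third moment. The third accounts for the budget: an output is weighted by roughly the number of runs that its computation displaces. For constant $\tau$ we recover the third moment bound of [2]. More generally, if $\mathrm{Var}(X)>0$ and $E|X|^3$, $E(\tau)$ and $E(|X|\tau)$ are finite, then $d(c)=O(c^{-1/2})$, even when $\mathrm{Var}(\tau)=\infty$.

The proof follows the concentration approach to Stein's method [4], with a self-bounding argument in the spirit of [3]. It also uses the exchangeability of the completed runs, which underlies the bias formulas in [7]. The budget is handled by the estimate (8) and the identity (11).

*Proof* In this proof, $C$ denotes absolute constants. We may assume $b/\sqrt n\le1/2$.

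We start by truncating. Let $\bar Y=YI(Y^2\le n)$, so that $|E\bar Y|\le b/n$ and $P(\bar Y\ne Y)\le bn^{-3/2}$. Independently of everything else, replace $\bar Y$ by $-\sqrt n\,\mathrm{sign}(E\bar Y)$ with probability $|E\bar Y|/(\sqrt n+|E\bar Y|)\le bn^{-3/2}$. The result has mean zero, variance at least $1/4$ and third absolute moment at most $2b$. Its last expectation in (5) is at most $2b$. By Wald's identity, the probability that any of the first $\nu(c)$ outputs is altered is at most $2b/\sqrt n$. After rescaling and replacing $b$ by $16b$, we may therefore assume that
$$E(Y)=0,\quad E(Y^2)=1,\quad E|Y|^3\le b,\quad E\big(|Y|U(\tau\wedge c);|Y|>b\big)\le b. \tag{6}$$
In particular, $b\ge1$.

Put $\lambda=K_0b$ and $\varepsilon=\lambda/\sqrt n$. The absolute constant $K_0\ge1$ is chosen in Step 4, and the constants that appear before that choice do not depend on it. We may assume $\varepsilon\le1/2$.

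Let $S_m=\sum_{i\le m}Y_i$, $V_m=\sum_{i\le m}Y_i^2$ and $Z_m=(m,S_m,V_m)$. For a state $w=(m,s,v)$, put $w^y=(m+1,s+y,v+y^2)$. For nonnegative functions $h$ of $w$, define
$$\|h\|=\sup_{0\le t\le c}\sqrt{U(t)}\,\max\{Eh(Z_{N(t)}),\,Eh(Z_{\nu(t)})\}.$$
This functional is monotone, and it is subadditive under sums and integrals. When $t\in[0,c]$ is fixed, we abbreviate $N(t),\nu(t),U(t)$ to $N,\nu,U$.

*Step 1: Preliminary estimates.* Let $\hat m=m\vee\lambda^2$ and $\chi(w)=\hat m^{-1/2}+|s|/\hat m$. Let $B_t=\{N<\lambda\sqrt U\}\cup\{V_N<N/2\}$. We claim that
$$\|\chi\|\le C,\qquad P(B_t)\le C\lambda/\sqrt U. \tag{7}$$

The term $\hat m^{-1/2}$ is covered by (4). Let $J$ be $N$ or $\nu$, and let $u_j=2^j\lambda^2$. Then
$$|S_J|/\hat J\le\sum_{j\ge0}2u_j^{-1}\max_{m\le u_j}|S_m|\,I(J\le u_j).$$
Since $u_j\ge b^2$, the inequalities of Doob and Rosenthal bound the $L^3$ norm of the maximum by $C\sqrt{u_j}$. Hölder's inequality and (4) now give
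$$E(|S_J|/\hat J)\le C\sum_ju_j^{-1/2}\min(1,u_j/U)^{2/3}\le C/\sqrt U.$$

For $\theta=1/(16\lambda^2)$, we have $E(e^{-\theta Y^2})\le1-\theta+\theta^{3/2}b\le e^{-3\theta/4}$. So $\exp(\theta(3m/4-V_m))$ is a supermartingale, and
$$P(V_m<m/2\text{ for some }m\ge u)\le e^{-\theta u/4}\le64\lambda^2/u.$$
Taking $u=\lambda\sqrt U$ and using (4) completes the proof of (7).

*Step 2: The run in progress.* Suppose that $h(w,y)\ge0$ is nondecreasing in $y\ge0$ and that $\|h(\cdot,y)\|\le A(1+y)$. We claim that
$$Eh(Z_N,|Y_\nu|)\le10Ab/\sqrt U. \tag{8}$$

To prove this, let $h_0\ge0$ be a function of $w$. For $0\le a\le t$,
$$Eh_0(Z_{N(t-a)})=\sum_mE\big(h_0(Z_m)\bar F(t-a-T_m);\,T_m\le t-a\big),$$
where $\bar F(x)=P(\tau>x)$. Integrate against $U(da)$ over $[0,u\wedge t]$. This interval contains $[0,t-T_m]$ when $t-u<T_m\le t$. The second fact in (3) therefore gives
$$\sum_mE(h_0(Z_m);\,t-u<T_m\le t)\le\|h_0\|\int_{[0,u\wedge t]}\frac{U(da)}{\sqrt{U(t-a)}}\le\frac{4\|h_0\|\,U(u\wedge t)}{\sqrt{U(t)}}. \tag{9}$$
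For $u\le t/2$, the last inequality holds because $U(t-a)\ge U(t)/2$. For $u>t/2$, note that $\{a\in[0,t]:U(t-a)\le x\}$ has $U$-measure at most $x$, by the first fact in (3). The integral is thus at most $\int_0^{U(t)}x^{-1/2}dx=2\sqrt{U(t)}$, and $U(t)\le2U(u\wedge t)$.

The event $\{|Y_\nu|\le b\}$ contributes at most $2Ab/\sqrt U$ to (8). On its complement, use $\{N=m\}=\{t-\tau_{m+1}<T_m\le t\}$ and condition on $(Y_{m+1},\tau_{m+1})$. By (9) and (6), the contribution is at most
$$4A\,E\big((1+|Y|)U(\tau\wedge c);|Y|>b\big)/\sqrt U\le8Ab/\sqrt U.$$

*Step 3: Integration by parts.* Let $F$ and $G$ be functions of $w$ that vanish for $m\le1$ and satisfy $|F|\le2\sqrt m$ and $|G|\le2$. Put
$$R(w,y)=|F(w^y)-F(w)-yG(w)|+|y|\,|G(w^y)-G(w)|.$$
We claim that if $\|R(\cdot,y)\|\le A(1+y^2)$ for all $y$, then
$$\Big|E\Big(\frac{S_N}NF(Z_\nu)\Big)-E\Big(\frac{V_N}NG(Z_\nu)\Big)\Big|\le\frac{C(1+A)b}{\sqrt U}, \tag{10}$$
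where the integrands are zero when $N=0$.

Both $\{N=m\}$ and $Z_{m+1}$ are invariant under permutations of the first $m$ runs. So the two expectations equal $E(Y_1F(Z_\nu))$ and $E(Y_1^2G(Z_\nu))$. Their difference is $E(Y_1F(Z'))+E(Y_1\Delta)$, where
$$Z'=Z_\nu-(1,Y_1,Y_1^2),\qquad\Delta=F(Z_\nu)-F(Z')-Y_1G(Z_\nu).$$
Given $Y_1$ and $\tau_1=u$, the state $Z'$ is distributed as $Z_{\nu(t-u)}$, with $\nu(\cdot)=0$ at negative arguments.

Let $\mathcal LF(w)=EF(w^Y)-F(w)$ and $\Psi(u)=EF(Z_{\nu(u)})$. Telescoping gives $\Psi(u)=\sum_mE(\mathcal LF(Z_m);T_m\le u)$. The sum converges absolutely, since $\nu(u)$ has a geometric tail. Because $E(Y)=0$,
$$E(Y_1F(Z'))=E\big(Y(\Psi(t-\tau)-\Psi(t))\big)=-E\big(Y_\nu\,\mathcal LF(Z_N)\big). \tag{11}$$
The last equality follows by substituting $(Y_{m+1},\tau_{m+1})$ for the independent pair $(Y,\tau)$ in the $m$th term. Now $|\mathcal LF(w)|\le ER(w,Y)$, which has norm at most $2A$. So (8) bounds (11) in absolute value by $CAb/\sqrt U$.

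On $\{\tau_1\le t/2\}$, use $|\Delta|\le R(Z',Y_1)$ and $U(t-\tau_1)\ge U/2$. This event contributes at most $\sqrt2AE(|Y|+|Y|^3)/\sqrt U$ to $E|Y_1\Delta|$.

On $\{\tau_1>t/2\}$, use $|\Delta|\le4\sqrt\nu+2|Y_1|$, together with $E(\nu\mid Y_1,\tau_1)\le2U$ and $2Y^2\le\sqrt U|Y|+|Y|^3/\sqrt U$. The contribution is at most $7\sqrt U\,E(|Y|;\tau>t/2)+b/\sqrt U$. Finally, (4) and (6) give
$$E(|Y|;\tau>t/2)\le bP(\tau>t/2)+b/U(t/2)\le4b/U.$$
This proves (10).

*Step 4: Concentration.* Let $\mathcal B$ be the class of functions $\psi(m,v)$ such that
$$|\psi(m',v')-\psi(m,v)|\le(|m'-m|+|v'-v|)/\lambda.$$
It is closed under adding constants and under forward shifts of the arguments. Put $k(u)=e^{-|u|/\lambda}$ and $Q=\sup_{\psi\in\mathcal B}\|k(s-\psi)\|$, so that $Q\le\sqrt n$. We show that $Q\le C\lambda$.

Fix $\psi\in\mathcal B$. Set $D(w)=s-\psi(m,v)$, $g(m)=\min((m-1)^+/\lambda^2,1)$, and
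$$F(w)=g(m)\int_0^{D(w)}k(u)\,du,\qquad G(w)=g(m)k(D(w)).$$
Then $|F|\le\sqrt m$, $|G|\le1$ and $0\le g(m+1)-g(m)\le2\chi/\lambda$. Also $|k'|\le k/\lambda$ and $|D(w^y)-D-y|\le(1+y^2)/\lambda$, where $D=D(w)$. Therefore
$$|F(w^y)-F(w)-yG(w)|\le2\chi+\int_{|a|\le(1+y^2)/\lambda}k(D+y+a)\,da+\frac{|y|}\lambda\int_{|a|\le|y|}k(D+a)\,da,$$
$$|G(w^y)-G(w)|\le2\chi+|k(D(w^y))-k(D)|.$$
If $|y|\le\lambda$, the last term is at most $\lambda^{-1}\int_{|a|\le1+2|y|}k(D+a)\,da$. If $|y|>\lambda$, its norm is at most $2Q\le2|y|Q/\lambda$, by the closure properties of $\mathcal B$. So Step 3 applies with $A=C(1+Q/\lambda)$.

Since $g(\nu)=N/\hat N$, (10) and (7) yield
$$E\big((V_N/\hat N)\,k(D(Z_\nu))\big)\le C(\lambda+bQ/\lambda)/\sqrt U.$$
If $U\ge\lambda^2$, then $V_N/\hat N\ge1/2$ outside $B_t$, and hence $\sqrt U\,Ek(D(Z_\nu))\le C(\lambda+bQ/\lambda)$. If $U<\lambda^2$, the same bound is trivial.

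When $|Y_\nu|\le\lambda$, we have $|D(Z_\nu)-D(Z_N)|\le3\lambda$. Consequently,
$$k(D(Z_N))\le e^3k(D(Z_\nu))+|Y_\nu|\,k(D(Z_N))/\lambda.$$
Apply (8) to the last term and take suprema over $t$ and $\psi$. We obtain $Q\le C_1(\lambda+Q/K_0)$ for an absolute constant $C_1\ge1$. Choosing $K_0=2C_1$ gives $Q\le C\lambda$.

Let $\eta$ be an independent random variable with density $e^{-|u|}/2$, and write $E_\eta$ and $P_\eta$ for integration over $\eta$ alone. For $\psi\in\mathcal B$ and $l\ge0$, we now have
$$\big\|P_\eta(|s+\lambda\eta-\psi|\le l)\big\|\le Cl,\qquad\big\|P_\eta(|s-\psi|\le\lambda|\eta|)\big\|\le C\lambda. \tag{12}$$

*Step 5: Stein's equation.* Define
$$\rho(w)=\max(v,\ m/2,\ \lambda\sqrt n/2)^{1/2},\qquad\zeta(w)=(s+\lambda\eta)/\rho(w).$$
Then $\rho\ge\lambda$ and $E_\eta(1+|\zeta|)/\rho\le4\chi$. Since $\rho\ge\lambda/\sqrt{2\varepsilon}$, we have $u\rho\in\mathcal B$ whenever $|u|\le\varepsilon^{-1/2}$.

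Fix $x$ with $|x|\le\varepsilon^{-1/2}$. Let $f(u)=\Phi(u\wedge x)(1-\Phi(u\vee x))/\phi(u)$, where $\phi=\Phi'$. This function solves
$$f'(u)-uf(u)=I(u\le x)-\Phi(x),$$
and we use this equation to define $f'(x)$. By Lemma 2.3 of [4], $|f|$, $|f'|$ and $|uf(u)|$ are at most 1, and $uf(u)$ is increasing.

Let $\mu$ be the measure $d(uf(u))$ plus a unit mass at $x$. It has mass at most 3, and it dominates the variation of both $f'$ and $I(\cdot\le x)$. On each component of $\{|u|>|x|\}$, $f(u)$ equals $\int_0^\infty e^{-|u|a-a^2/2}da$ times a constant in $[0,1]$. So $\mu$ has density $f''\le2$ there. Splitting $\mu$ at $|u|=|x|$ and using (12) and (7), we find that
$$\Lambda(w,l):=E_\eta\Big(\mu\{u:\rho|\zeta-u|\le2l\}+\frac{l(1+|\zeta|)}\rho\Big)\quad\text{satisfies}\quad\|\Lambda(\cdot,l)\|\le Cl. \tag{13}$$

Put $l=1+|y|$, $\rho'=\rho(w^y)$ and $\zeta'=\zeta(w^y)$. Then
$$0\le\rho'-\rho\le\min(l,\ l^2/(2\rho)),\qquad\rho|\zeta'-\zeta|\le|y|+|\zeta|(\rho'-\rho).$$
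Thus either $\rho|\zeta'-\zeta|\le2l$ or $l|\zeta|/\rho>2$. For $\varphi=f'$ and for $\varphi=I(\cdot\le x)$, it follows that
$$E_\eta|\varphi(\zeta')-\varphi(\zeta)|\le\Lambda(w,l). \tag{14}$$

We now apply Step 3 to
$$F(w)=\frac{(m-1)^+}\rho E_\eta f(\zeta),\qquad G(w)=\frac{(m-1)^+}{\rho^2}E_\eta f'(\zeta).$$
The factor $(m-1)^+/\rho^2$ is at most 2, and it changes by at most $5l/\rho$ from $w$ to $w^y$. So (14) gives $|G(w^y)-G(w)|\le7\Lambda(w,l)$. To pass from $F(w)$ to $F(w^y)$, change $s$, then $\rho$, then the factor $(m-1)^+$.

- The first change differs from $yG(w)$ by at most $2|y|E_\eta\mu\{u:\rho|\zeta-u|\le|y|\}$.
- The second is at most $2(\rho'-\rho)E_\eta(1+|\zeta|+|y|/\rho)\le3l^2E_\eta(1+|\zeta|)/\rho$.
- The third is at most $1/\rho$.

Hence $R(w,y)\le Cl\Lambda(w,l)$, and (13) shows that Step 3 applies with $A=C$.

Take $t=c$, and let the subscripts $N$ and $\nu$ denote evaluation at $Z_N$ and $Z_\nu$. Then (10) reads
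$$\big|E\big((S_N/\rho_\nu)f(\zeta_\nu)\big)-E\big((V_N/\rho_\nu^2)f'(\zeta_\nu)\big)\big|\le C\varepsilon.$$
Outside $B_c$ we have $\rho_N^2=V_N$. Therefore
$$|\zeta_\nu-S_N/\rho_\nu|\le\frac{|Y_\nu|+\lambda|\eta|}{\rho_N},\qquad0\le1-\frac{V_N}{\rho_\nu^2}\le I(B_c)+\frac{2(1+|Y_\nu|)}{\rho_N}.$$
By (7) and (8), both right-hand sides have mean at most $C\varepsilon$. Stein's equation now gives $|P(\zeta_\nu\le x)-\Phi(x)|\le C\varepsilon$.

We make three replacements, each at a cost of at most $C\varepsilon$. We replace $\zeta_\nu$ by $\zeta_N$, using (13), (14) and (8). We replace $\zeta_N$ by $S_N/\rho_N$, using (12). Lastly, we replace $S_N/\rho_N$ by $\Sigma=S_N/\sqrt{V_N}$ (with $0/0=0$), using (7). Thus $|P(\Sigma\le x)-\Phi(x)|\le C\varepsilon$. By monotonicity this extends to all $x$, since $1-\Phi(\varepsilon^{-1/2})\le\varepsilon$.

It remains to pass to $\mathcal T(c)$. Outside an event of probability at most $C\varepsilon$, we have $N\ge1/\varepsilon$, $V_N>0$ and $\Sigma^2<1/\varepsilon$. Then $\hat\sigma(c)>0$, and
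$$\mathcal T(c)\le x\iff\Sigma\le x\big(1+(x^2-1)/N\big)^{-1/2}.$$
This threshold lies between $x$ and $x_*=x(1+\varepsilon(x^2-1))^{-1/2}$. For $|x|\le\varepsilon^{-1/2}$,
$$|\Phi(x_*)-\Phi(x)|\le C\varepsilon|x|\,|x^2-1|\,\phi(x/\sqrt2)\le C\varepsilon.$$
Monotonicity again covers the other values of $x$. □

We next express the bound in terms of moments. Here $\|\cdot\|_p$ is the $L^p$ norm, and $\asymp$ means that the ratio of the two sides is eventually bounded above and below by positive constants.

**Theorem 2** *Let $0<\sigma^2=\mathrm{Var}(X)$ and $\|X-z\|_p\le K\sigma$, where $2<p\le\infty$.*

*(a) For every distribution of $\tau$ and every $c$, $d(c)\le CKn^{1/p-1/2}$, with $C$ absolute.*

*(b) If A1 holds and $p<\infty$, then $d(c)=O(\sqrt n\,q^{1-1/p})$ as $c\to\infty$. The bound depends only on $p$, $K$ and the distribution of $\tau$.*

*Proof* Let $Y=(X-z)/\sigma$ and $b_0=Kn^{1/p}$. For (a), we may assume $b_0\le\sqrt n/2$. Then $E(Y^2;Y^2>n)\le(b_0/\sqrt n)^p\le1/4$. Also $nE(|Y|;|Y|>b_0)\le b_0$, and so $E(|Y|(Y^2\wedge n))\le2b_0$. Since $U(\tau\wedge c)\le n$, (5) holds with $b=2b_0$.

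For (b), put $p'=p/(p-1)$. By (3) and Karamata's theorem, $U$ is comparable to a regularly varying function of index $\alpha$. So $U(t)^{p'}P(\tau>t)$ is comparable to one of index $\alpha(p'-1)>0$. Summing over dyadic ranges of $\tau$ gives $E(U(\tau\wedge c)^{p'})=O(n^{p'}q)$. By Hölder's inequality, the last expectation in (5) is $O(nq^{1-1/p})$.

Now $nq^{1-1/p}=n^{1/p+o(1)}$. The middle expectation in (5) is at most $K^3n^{(3-p)^+/2}$, which is of smaller order because $(3-p)^+/2<1/p$. The first condition holds for large $c$, as in (a). □

## 3 The Optimal Coverage Error

We now show that Theorem 2(b) cannot be improved by any other way of processing the runs. Fix $p\in(2,\infty)$, a constant $K\ge\|N(0,1)\|_p+2$, and the distribution of $\tau$. Let $\mathcal P$ be the class of joint laws of $(X,\tau)$ with this marginal for which $1\le\mathrm{Var}(X)\le2$ and $\|X-z\|_p\le K$.

An *upper confidence bound* $\hat z_+$ is any measurable function of the completed pairs $(X_i,\tau_i)$, $i\le N(c)$, and of independent auxiliary randomness. It may use the distribution of $\tau$. Exact coverage can be obtained by reporting $\pm\infty$ at random, so some restriction on width is needed. We require that
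$$P\big(|\hat z_+-z|\le A/\sqrt n\big)\ge1/2\quad\text{for every law in }\mathcal P. \tag{15}$$

**Theorem 3** *For each $A>0$ there is a $\kappa_A>0$, depending only on $A$, with the following property. For every $c$, every level $\beta\in(0,1)$ and every $\hat z_+$ satisfying (15),*
$$\sup_{\mathcal P}|P(z\le\hat z_+)-\beta|\ge\kappa_A\sqrt n\,q^{1-1/p}.$$
*Under A1, the bound $\hat z_+=\bar X_{N(c)}+\Phi^{-1}(\beta)\hat\sigma(c)/\sqrt{N(c)}$ satisfies (15) for some $A=A(\beta)$ and all large $c$, and it attains this order.*

*Proof* As in Bahadur and Savage [1], we move the mean on an event that is not observed. Let $G$ be standard normal and independent of $\tau$. For $\theta\in\mathbb R$, consider
$$X=\theta+G\qquad\text{and}\qquad X=\theta+G+q^{-1/p}I(\tau>c),$$
where we may assume $q>0$. Both laws belong to $\mathcal P$. Their means are $\theta$ and $\theta+h$, where $h=q^{1-1/p}\le n^{-1/2}$. They produce the same completed runs, so their coverage probabilities differ by $P(\hat z_+-h<\theta\le\hat z_+)$.

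We bound this probability on average over a standard normal $\theta$. Put $\nu=\nu(c)$. Given the data and the auxiliary randomness, $\theta$ is normal with mean $\hat\theta=\sum_{i\le N(c)}X_i/\nu$ and variance $1/\nu$. By (4) and Markov's inequality, $P(\nu<n/8)$ and $P(\nu>8n)$ are at most $1/8$. So is $P(|\theta-\hat\theta|>2/\sqrt\nu)$. Together with (15), this shows that the event
$$\{n/8\le\nu\le8n,\ |\hat z_+-\hat\theta|\le(A+6)/\sqrt n\}$$
has probability at least $1/8$. On it, the conditional density of $\theta$ is at least $\sqrt{n/8}\,\phi(3A+21)$ throughout $(\hat z_+-h,\hat z_+]$.

Hence, for some $\theta$, the two coverage probabilities differ by at least $h\sqrt{n/8}\,\phi(3A+21)/8$. One of them misses $\beta$ by at least half this amount.

For the second assertion, the exceptional event following (2) has probability at most $2d(c)$. So the coverage error is at most $3d(c)$, and Theorem 2(b) applies. Moreover,
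$$\frac{\hat\sigma(c)^2}{N(c)}\le\frac{\sum_{i\le\nu}(X_i-z)^2}{N(c)(N(c)-1)}. \tag{16}$$
The numerator has mean $n\mathrm{Var}(X)$ by Wald's identity. By (4), the standard error is therefore $O(n^{-1/2})$ in probability, uniformly over $\mathcal P$. Since $\mathcal T(c)$ is uniformly tight for large $c$, (15) follows. □

When $P(\tau>x)\sim ax^{-\alpha}$ with $\alpha<1$, the optimal error is thus of order $c^{-\alpha(1/2-1/p)}$. When $\alpha=1$, it is of order $c^{-(1/2-1/p)}L(c)^{1-1/p}r(c)^{-1/2}$. In neither case does any finite number of moments give the classical order $n^{-1/2}$.

## 4 Applications to Debiased MLMC

Let $z=E(W)$, and let $W_k$ be an approximation to $W$ that costs $2^k$ units of time. We assume:

**A2.** $E|W|^3<\infty$ and $\|W_k-W\|_3=O(2^{-k/2})$.

This holds for the Euler scheme when the coefficients and the function of the final value are Lipschitz; see Chap. 7 of [13]. With $W_0=0$, the debiased estimator of [14] is
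$$X=\sum_{k=1}^M\frac{W_k-W_{k-1}}{\pi_k},\qquad\pi_k=P(M\ge k),$$
where $(M,\tau)$ is independent of the $W_k$. We consider the randomizations of [16], for which $\pi_k\asymp2^{-\alpha k}\ell_k$, in two cases:

- $1/2<\alpha<1$ and $\ell_k=1$;
- $\alpha=1$ and $\ell_k=(k+1)^\gamma(\log(k+2))^\delta$, where $\gamma>1$, or $\gamma=1$ and $\delta>1$.

Of the run time we require only that $2^M\le\tau\le2^{M+1}$. This includes the artificially delayed runs used in [16] to enforce A1. It also includes $\tau=2^M$, for which no confidence interval is obtained there.

**Theorem 4** *Under A2, for each of these randomizations with $\mathrm{Var}(X)>0$,*
$$d(c)=O\big(\sqrt{n/c}\big)=O\big(r(c)^{-1/2}\big).$$

*Proof* Constants in this proof may depend on the model. Put $a_k=2^{-k/2}/\pi_k$ and $u_k=U(2^k)$. Since $a_k$ grows geometrically, Minkowski's inequality gives $E(|X-z|^3\mid M=k)\le Ca_k^3$. The variance of $X$ is finite because $\sum_k\pi_ka_k^2<\infty$, and $E(X)=z$ because $\sum_kE|W_k-W_{k-1}|<\infty$.

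By (3), $u_k\asymp2^{\alpha k}$ when $\alpha<1$, and $u_k\asymp2^k/((k+1)\ell_k)$ when $\alpha=1$. In both cases $a_k^2\le Cu_k$, and $2^{-k/2}u_k$ grows geometrically. With $Y=(X-z)/\sigma$, conditioning on $M$ gives
$$E\big(|Y|(Y^2\wedge n)\big)+E\big(|Y|U(\tau\wedge c)\big)\le C\sum_k2^{-k/2}\min(u_k,n)\le Cn/\sqrt c,$$
where the sum is split at $2^k=c$. For large $c$, Theorem 1 applies with $b=Cn/\sqrt c$. □

Let $w(c)$ be a median of the reported standard error. By (16), $w(c)=O(n^{-1/2})$, so all of these algorithms satisfy
$$w(c)\,d(c)=O(c^{-1/2}). \tag{17}$$
We next show that A2 permits nothing better.

Consider any algorithm, debiased or not, that reports an estimate $\hat z(c)$ and a standard error $\hat s(c)>0$. We assume only that the law of this pair depends on the approximations through the joint law of $(W_k:2^k\le c)$. Let $H$ be a distribution function with a positive continuous density, such as $\Phi$ or the normal mixture in [16]. Put
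$$d_H(c)=\sup_x\big|P\big((\hat z(c)-z)/\hat s(c)\le x\big)-H(x)\big|.$$

**Theorem 5** *For every such algorithm and every $(W_k)$ satisfying A2, there are constants $\theta_k$ and $\theta$, with $|\theta_k-\theta|\le2^{1-k/2}$, for which the following holds. When the algorithm is applied to $(W_k+\theta_k)$, which satisfies A2 with $z=E(W)+\theta$,*
$$d_H(c)\ge\kappa\min\big(1,\ c^{-1/2}/w(c)\big)\qquad\text{for all }c=16^j,\ j\ge1.$$
*Here $w(c)$ is a median of $\hat s(c)$, and $\kappa>0$ depends only on $H$.*

*Proof* Let $h_j=4^{-j}$. We take $\theta_k=\sum_{j\ge1:\,4j<k}e_jh_j$ and $\theta=\sum_{j\ge1}e_jh_j$, with digits $e_j\in\{0,1\}$ chosen in turn. At budget $c=16^j$, the law of the output depends only on $e_1,\dots,e_{j-1}$. The same is then true of the nonincreasing function
$$\psi(u)=EH\big((\hat z(c)-u)/\hat s(c)\big).$$
Put $u_j=E(W)+\sum_{i<j}e_ih_i+2h_j/3$. Set $e_j=0$ if $\psi(u_j)\ge1/2$, and $e_j=1$ otherwise.

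Whatever the later digits are, $z\le u_j-h_j/3$ in the first case and $z\ge u_j+h_j/3$ in the second. Integration by parts gives $|\psi(z)-1/2|\le d_H(c)$. So, for one choice of sign,
$$d_H(c)\ge|\psi(z)-\psi(z\pm h_j/3)|.$$

Choose $A$ with $H(A)-H(-A)\ge7/8$. We may assume $d_H(c)\le1/16$. Then $|\hat z(c)-z|\le A\hat s(c)$ and $\hat s(c)\le w(c)$ hold together with probability at least $1/4$. Hence
$$d_H(c)\ge\tfrac14\min_{|x|\le A+1}H'(x)\,\min\big(1,\ h_j/(3w(c))\big).$$
Since $h_j=c^{-1/2}$, the theorem follows. □

Thus (17) is optimal among methods whose CLT is valid for every sequence satisfying A2. In particular, the best width in [16], of order $c^{-1/2}\log c\,(\log\log c)^{\delta/2}$, forces a worst-case error of order $(\log c)^{-1}(\log\log c)^{-\delta/2}$. Theorem 4 attains this order. A polynomially small error requires a polynomially larger width. The shifted sequence in Theorem 5 need not be an Euler scheme, so the theorem does not restrict methods that exploit a known higher weak order.

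## 5 Two Examples

Our first example shows that no deterministic normalization can make (1) converge quickly.

**Proposition 1** *Let $X$ be $N(z,1)$ and independent of $\tau$. There are absolute constants $\kappa,n_0>0$ such that, if $n\ge n_0$, then for every $a>0$,*
$$d_a:=\sup_x|P(a(\bar X_{N(c)}-z)\le x)-\Phi(x)|\ge\kappa nq.$$

*Proof* Let $\xi=\sqrt{N(c)}/a$. The probability above differs from $E\Phi(x\xi)$ by at most $P(N(c)=0)=q$. Put
$$g(y)=2e^{-3/2}(\Phi(y)-\Phi(1))-(\Phi(2y)-\Phi(2)),$$
so that $Eg(\xi)\le2(d_a+q)$. Since $g'(y)=2\phi(y)(e^{-3/2}-e^{-3y^2/2})$, $g$ decreases strictly to 0 on $[0,1]$ and increases strictly afterwards.

If $a^2\ge3n/16$, then $\xi^2\le2/3$ on $\{N(c)\le n/8\}$. This event has probability at least $1-(1-q)^{n/8}\ge nq/16$. Otherwise, $\xi^2\ge4/3$ on $\{N(c)\ge n/4\}$, which by (4) has probability at least $1/2$ when $n\ge4$. In both cases $Eg(\xi)$ is at least a constant multiple of $nq$. □

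In the setting of (1) with $\gamma>-1$, we have $nq\asymp L(c)/r(c)\asymp1/\log c$. By contrast, Theorem 2 gives $d(c)\le c^{-1/2+o(1)}$ for the same example.

Our second example shows that Theorem 1 is sharp for each individual unbounded output distribution with three moments. Let $Y=(X-z)/\sigma$, and let $e(q)$ be the mean of $|Y|$ over the upper fraction $q$ of its distribution.

**Proposition 2** *Fix the marginal laws of $X$ and $\tau$. Suppose that $X$ is unbounded, $E|X|^3<\infty$, and A1 holds with $\alpha<1$. Then, as $c\to\infty$,*
$$\sup d(c)\asymp e(q)/\sqrt n,$$
*where the supremum is over all joint laws with these marginals.*

*Proof* We have $e(q)\to\infty$, and $nq\asymp1$ by (3). Since $P(|Y|>e(q))\le q$, it follows that $nE(|Y|;|Y|>e(q))\le nq\,e(q)\le e(q)$. So (5) holds with $b=e(q)$ for large $c$, which gives the upper bound.

For small $q$, either $Y$ or $-Y$ has mean at least $e(q)/2$ over its upper fraction $q$. By symmetry, suppose it is $Y$. Let $\tau>c$ exactly on that fraction, and let $Y$ and $\tau$ be conditionally independent given $\tau\le c$.

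Given $N(c)$, the completed $Y_i$ are then independent and identically distributed, with mean at most $-qe(q)/2$. Their variance tends to 1, and their third moments stay bounded. Apply the classical Berry–Esseen theorem conditionally on $N(c)$, and use (4). This gives
$$P(\mathcal T(c)\le0)-\tfrac12\ge\tfrac12\Big(\Phi\big(\sqrt n\,qe(q)/8\big)-\tfrac12\Big)-O(n^{-1/2}).$$
Since $e(q)\le q^{-1/2}$, the argument of $\Phi$ is bounded. The right-hand side is therefore of order $e(q)/\sqrt n$. □

For these run times and outputs with three moments, the classical order $n^{-1/2}$ thus holds uniformly over the dependence exactly when $X$ is bounded. Even for exactly normal outputs, the worst-case error is of order $\sqrt{(\log n)/n}$.
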